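# An elementary proof of convergence in a normal model of misspecified learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidhues, Kőszegi, and Strack (2021) study an agent with a normal prior who learns about a one-dimensional fundamental from normal signals that she misreads in an action-dependent way. Their main theorem says that if the misreading is bounded and regular, and her mean surprise changes sign at each of its zeros, then her mean belief almost surely converges to a stable point. I give a short, self-contained proof under their assumptions, one of which turns out to be unnecessary. The proof uses no differential equation and no stopping-time estimate. Convergence to an unstable point would impose a one-sided bound on the tails of a martingale, and the Cauchy–Schwarz inequality rules this bound out. In their generalization of the model, the limit is stable if the time-dependent error is $O(t^{-1/2})$ and the noise does not vanish. Examples show that neither condition can be dropped.

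**Keywords.** Misspecified model, Bayesian learning, convergence, unstable equilibrium, martingale.

**JEL classification.** D83, D90.

## 1. Introduction

When an agent with a misspecified model acts on her beliefs, her actions change the data from which she learns, and it is not obvious that her beliefs settle down. Heidhues, Kőszegi, and Strack (2021, henceforth HKS) identify a one-dimensional normal setting in which they do. Their main theorem has two parts: the agent's mean belief converges to a point at which she is on average not surprised, and this point is stable. The first part yields to a classical argument. The second is harder, because the force pushing beliefs away from an unstable point can be arbitrarily weak, and the noise shrinks as the agent accumulates data.

In this paper, I prove both parts from the primitives of the model. Beyond elementary analysis and integration, the proof relies on the strong law of large numbers, the convergence of $L^2$-bounded martingales, and Lévy's zero–one law.

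Section 2 discusses earlier proofs, and Section 3 states the model. Section 4 presents the theorem and the idea behind the proof. Near an unstable point, the distance between the belief and that point changes, up to a negligible error, by at least the increment of a martingale. For the distance to vanish, this martingale must approach its limit essentially from above. But from every date onward, the martingale has a fixed chance of ending up noticeably higher than it currently is.

Section 5 turns to the more abstract model of HKS, covered by their Theorem 2. There, the stability claim is false as stated. I give two counterexamples, and prove the claim when the time-dependent error is $O(t^{-1/2})$ and the noise does not vanish. Section 6 concludes. The proof of the main theorem is contained in Appendix A.1 and does not depend on Section 5.

## 2. Related literature

HKS obtain convergence from the differential-equation method of Kushner and Yin (2003). To exclude unstable limits, they invoke a result on paths that visit a *compact subset* of a stable point's domain of attraction infinitely often. What they verify is infinitely many visits to the open domain. A path that converges to an unstable point on the boundary of the domain can have the second property without the first, so this step is incomplete. The proof below closes the gap.

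The principle that noise prevents convergence to unstable points is well known (Hill et al. 1980, Pemantle 1990), and the closest earlier work concerns this principle. The standard one-dimensional proof is sketched by Pemantle (2007, Theorem 2.9) and written out for bounded noise by Renlund (2010, Theorem 2). It has two stages, each with its own stopping time. One first shows that the process leaves a window of width proportional to $n^{-1/2}$, controlling the overshoot, and then that it may never return. Raimond and Tarrès (2023, Theorem 2.2.1), building on Tarrès (2000), allow unbounded noise and a square-summable remainder, and derive their result from a continuous-time theorem. Together with Lemmas 1–3 below, that result would also give Theorem 1. My contribution is a shorter argument. It replaces the two stages by one pathwise inequality and one estimate on the noise alone, and it needs no window or overshoot bound.

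The ingredients have their own history. The convergence step (Lemma 2) is the classical crossing argument; see Hill et al. (1980) and Pemantle (2007, Lemma 2.6). The pathwise inequality is a discrete form of Tanaka's formula. The noise estimate (Lemma 4) uses the second-moment method of Paley and Zygmund (1932), and is a weak relative of the law of the iterated logarithm for martingale tails (Heyde 1977). Lévy's law plays the same role as in Pemantle's proof. Brandière and Duflo (1996) also argue through the tail of a noise series, for linearly unstable points of a smooth drift; see Raimond and Tarrès (2023) for corrections. The extension to finite variance (Lemma 5) uses a Riesz product, a classical device from Fourier analysis. I have not seen these ingredients combined as they are here.

In economics, Esponda et al. (2021), Fudenberg et al. (2021), and Frick et al. (2023) study the limits of misspecified learning in other environments. I do not use their results.

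## 3. Learning environment

### 3.1 Setup

The model is that of HKS. In period $t=1,2,\dots$, the agent chooses $a_t$ from a possibly unbounded interval $A=(\underline a,\overline a)$ and observes output $Q(a_t,b_t)$. Here $b_t=\Theta+\epsilon_t$, the fundamental $\Theta$ is fixed, and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Her prior about $\Theta$ is $\mathcal N(\tilde\theta_0,v_0)$, and she believes that output equals $\tilde Q(a_t,b_t)$. The following conditions are maintained.

- The functions $Q$ and $\tilde Q$ are twice differentiable, $\tilde Q_b>0$, and $Q_b$ has a constant nonzero sign. For all $a$ and $b$, the equation $\tilde Q(a,\tilde b)=Q(a,b)$ has a solution $\tilde b(b,a)$, which is then unique.
- We have $\tilde Q_{aa}<0$ and $\lim_{a\to\underline a}\tilde Q_a(a,b)>0>\lim_{a\to\overline a}\tilde Q_a(a,b)$ for all $b$.
- For each $a$, the functions $\tilde Q$, $\tilde Q_a$, $\tilde Q_{ab}$, and $\tilde Q_{aa}$ are integrable in $b$ against every normal density.

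**Assumption 1.** (i) There is a $\Delta>0$ with $|\tilde b(b,a)-b|\le\Delta$ for all $b$ and $a$. (ii) The derivative $\tilde b_a$ is bounded.

The corresponding assumption in HKS has a third part: the optimal action approaches the action under certainty, uniformly in the mean belief, at rate $t^{-k}$ for some $k>0$. I do not need it.

### 3.2 Preliminaries

The agent takes $\tilde b_t=\tilde b(b_t,a_t)$ to be the period-$t$ state. With $\alpha=\sigma^2/v_0$, her posterior after period $t$ is normal with mean and variance

$$
\tilde\theta_t=\frac{\alpha\tilde\theta_0+\sum_{j=1}^t\tilde b_j}{\alpha+t},\qquad v_t=\frac{\sigma^2}{\alpha+t}. \tag{1}
$$

Since she regards all actions as equally informative, she maximizes current expected output. Let $\phi(\cdot\,;x,w)$ be the $\mathcal N(x,w)$ density, and define

$$
F(a,x,v)=\int\tilde Q_a(a,b)\,\phi(b;x,\sigma^2+v)\,db,\qquad h(a)=\mathbb E[\tilde b(b_1,a)].
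$$

Thus, $F$ is the perceived marginal return to the action under a belief with mean $x$ and variance $v\ge0$, and $h$ is the true mean of the perceived signal. By Assumption 1, $h$ is Lipschitz and $|h-\Theta|\le\Delta$.

**Lemma 1** (Optimal actions). *The functions $F$, $F_x$, and $F_v$ are jointly continuous. Under a belief with mean $x$ and variance $v\ge0$, the unique optimal action is the unique zero $\hat a(x,v)$ of $F(\cdot,x,v)$, and $\hat a$ is continuous.*

Write $a^*(x)=\hat a(x,0)$ for the action under certainty. The agent's mean surprise and its limit are the continuous functions

$$
G(x,v)=h(\hat a(x,v))-x,\qquad g(x)=G(x,0).
$$

Let $\mathbb E_t$ and $\mathbb P_t$ denote the true expectation and probability conditional on $b_1,\dots,b_t$. Put $\gamma_t=1/(\alpha+t+1)$ and $\xi_{t+1}=\tilde b_{t+1}-h(a_{t+1})$. Since $a_{t+1}=\hat a(\tilde\theta_t,v_t)$, equation (1) and Assumption 1(i) give

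$$
\tilde\theta_{t+1}-\tilde\theta_t=\gamma_t\big[G(\tilde\theta_t,v_t)+\xi_{t+1}\big], \tag{2}
$$

$$
\mathbb E_t[\xi_{t+1}]=0,\qquad |\xi_{t+1}-\epsilon_{t+1}|\le2\Delta. \tag{3}
$$

## 4. Convergence of the agent's beliefs

As in HKS, $g$ is required to cross the axis wherever it meets it.

**Assumption 2** (Crossing). If $g(z)=0$, then $g(z-\eta)g(z+\eta)<0$ for all small $\eta>0$.

The zeros of $g$ are therefore isolated, and by continuity each is of one of two types.

**Definition 1.** A zero $z$ of $g$ is *stable* if $(x-z)g(x)<0$ for all nearby $x\ne z$, and *unstable* if $(x-z)g(x)>0$ for all nearby $x\ne z$. The set of stable zeros is $H$.

The following is Theorem 1 of HKS, without the third part of their assumption.

**Theorem 1.** *In the model of Section 3, suppose that Assumptions 1 and 2 hold. Then almost surely $(\tilde\theta_t)$ converges and $\lim_{t\to\infty}\tilde\theta_t\in H$.*

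By Lemma 1, actions then converge as well.

The logic is as follows. The accumulated noise $\sum_t\gamma_t\xi_{t+1}$ converges, so eventually it cannot carry the belief across an interval against the direction of $g$. This excludes oscillation, and the limit must be a zero of $g$.

Now suppose that the limit is an unstable zero $z$, and let $s_t=\pm1$ be the side of $z$ on which $\tilde\theta_t$ lies. The drift points away from $z$, apart from an error of order $\gamma_t$ caused by the agent's remaining uncertainty. Multiplying (2) by $s_t$ therefore yields, for some constant $\kappa$ and all large $t$,

$$
|\tilde\theta_{t+1}-z|\ \ge\ |\tilde\theta_t-z|+\gamma_ts_t\xi_{t+1}-\kappa\gamma_t^2. \tag{4}
$$

This inequality holds even when the belief jumps over $z$, so there is no need to keep track of exits and returns. Summing it from period $n$ onward shows that $\sum_{t\ge n}\gamma_ts_t\xi_{t+1}$ is bounded above by a multiple of $1/n$ for all large $n$. Yet this sum has mean zero and a standard deviation of order $1/\sqrt n$. Whatever the signs $s_t$ are, it exceeds a fixed multiple of $1/\sqrt n$ infinitely often, which is a contradiction.

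## 5. Generalizations

HKS also consider a model without actions. The signals $b_t$ are i.i.d., with a positive density on an interval and finite variance. The statistic $\tilde\theta_t$ follows the first formula in (1) for some $\alpha>-1$, with $\tilde b_t=\tilde b(t,b_t,\tilde\theta_{t-1})$. The function $\tilde b(t,b,x)$ is differentiable and strictly increasing in $b$, continuous in $x$, and within $\Delta$ of $b$. Finally, $g_t(x)=\mathbb E[\tilde b(t,b_t,x)]-x$ satisfies

$$
|g_t(x)-g(x)|\le d\,t^{-k}\quad\text{for all }t\ge1\text{ and all }x, \tag{5}
$$

where $d,k>0$ and $g$ obeys Assumption 2. Their Theorem 2 asserts convergence to a stable point under these hypotheses alone. The following version is correct.

**Theorem 2.** *In the model of this section, $(\tilde\theta_t)$ almost surely converges to a zero of $g$. The limit is almost surely stable if, in addition, $k\ge1/2$ and*

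$$
\inf_{t,x}\ \mathbb E\big|\tilde b(t,b_t,x)-\mathbb E[\tilde b(t,b_t,x)]\big|>0. \tag{6}
$$

*Condition (6) holds whenever the signals have unbounded support.*

Two examples show that neither additional condition can be dropped. Let $\chi:\mathbb R\to[0,1]$ be a smooth function that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. In both examples, $\tilde\theta_0=0$, (5) holds with $d=4$, and $g(x)=\tanh(2x)-x$. This function has three zeros, all of them crossings, and $0$ is unstable.

**Example 1** (Slowly vanishing error). Fix $k\in(0,1/2)$, let $b_t\sim\mathcal N(0,1)$, and set

$$
\tilde b(t,b,x)=b+\chi(t^kx)\tanh(2x).
$$

Write $S_t=b_1+\dots+b_t$ and $W_\alpha=\sup_{t\ge1}(t+1)^k|S_t|/(\alpha+t)$. On the event $\{W_\alpha\le1\}$, induction shows that no signal is ever distorted, so $\tilde\theta_t=S_t/(\alpha+t)\to0$. Because $k<1/2$, the law of the iterated logarithm gives $S_t=o(t^{1-k})$ almost surely. Hence $W_\alpha\to0$ almost surely as $\alpha\to\infty$. For large $\alpha$, beliefs therefore converge to the unstable point with probability close to one, although (6) holds.

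**Example 2** (Vanishing noise). Let $b_t$ be uniform on $(-1,1)$, let $\alpha=k=1$, and set

$$
\tilde b(t,b,x)=2^{-t}b+\chi(tx)\tanh(2x).
$$

By induction, $\tilde\theta_t=\sum_{j\le t}2^{-j}b_j/(t+1)$ and $|\tilde\theta_t|\le1/(t+1)$. Beliefs converge to the unstable point with probability one.

Example 1 shows that an error that is merely summable against the step sizes is not harmless. In particular, Theorem 1 cannot be deduced from a bound such as (5) with an arbitrary $k>0$. Lemma 3 supplies what is missing: in the normal model, any inward pull near an unstable point is automatically of order $1/t$.

## 6. Conclusion

In the normal model, unstable limits are excluded by two separate facts. The drift near an unstable point has the right sign up to a small error, and the noise has upward fluctuations of the usual size. The slope of $g$ never enters, and the noise estimate makes no reference to the location of the belief. The argument does rely on the drift pointing outward on both sides, so it says nothing about zeros at which $g$ touches the axis without crossing.

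## Appendix: Proofs

I use two textbook results on martingales (see Williams 1991). First, a martingale that is bounded in $L^p$ for some $p>1$ converges almost surely and in $L^p$. Second, by Lévy's zero–one law, $\mathbb P_n(B)\to\mathbf 1_B$ almost surely for every event $B$ determined by $(b_t)_{t\ge1}$. Throughout, let

$$
\Gamma_n=\Big(\sum_{t\ge n}\gamma_t^2\Big)^{1/2},
$$

so that $\sqrt n\,\Gamma_n\to1$.

### A.1 Proof of Theorem 1

**Proof of Lemma 1.** For $a\in[a',a'']\subset A$, concavity gives $|\tilde Q_a(a,b)|\le|\tilde Q_a(a',b)|+|\tilde Q_a(a'',b)|$. For $(x,v)$ in a compact set, $\phi(b;x,\sigma^2+v)$ and its derivatives in $x$ and $v$ are bounded by a multiple of a single normal density. By dominated convergence, $F$ is the derivative in $a$ of perceived expected output, and $F$, $F_x$, and $F_v$ are jointly continuous.

The function $F$ is strictly decreasing in $a$. By monotone convergence, it is positive near $\underline a$ and negative near $\overline a$. It thus has a unique zero, which is the unique optimum. If $a'<\hat a(x,v)<a''$, then the inequalities $F(a',\cdot,\cdot)>0>F(a'',\cdot,\cdot)$ hold at $(x,v)$ and hence nearby. So $\hat a$ is continuous. $\square$

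**Lemma 2** (Convergence). *Almost surely, $(\tilde\theta_t)$ converges to a zero of $g$.*

**Proof.** Replacing each $\tilde b_j$ by $b_j$ changes (1) by a bounded amount, so $(\tilde\theta_t)$ is almost surely bounded by the strong law of large numbers. By (3), the martingale $\sum_t\gamma_t\xi_{t+1}$ is bounded in $L^2$, so it converges almost surely. Fix a path with both properties. Along it, $G(\tilde\theta_t,v_t)-g(\tilde\theta_t)\to0$ and $\tilde\theta_{t+1}-\tilde\theta_t\to0$.

Suppose that $\liminf\tilde\theta_t<\limsup\tilde\theta_t$. Strictly between these values, choose $p<q$ such that $g$ has no zero on $[p,q]$. Say that $g>0$ there; the other case is symmetric. The path falls from above $q$ to below $p$ infinitely often, and its steps vanish. Hence there are arbitrarily late times $m<n$ with

$$
\tilde\theta_{m-1}>q,\qquad \tilde\theta_m,\dots,\tilde\theta_{n-1}\in[p,q],\qquad\tilde\theta_n<p.
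$$

For large $m$, the drift in (2) is positive from $m$ to $n-1$, so $\tilde\theta_n-\tilde\theta_m\ge\sum_{t=m}^{n-1}\gamma_t\xi_{t+1}$. The left side tends to $p-q<0$ and the right side tends to $0$, a contradiction.

Thus $\tilde\theta_t$ has a limit $z$, and by (2) the series $\sum_t\gamma_tG(\tilde\theta_t,v_t)$ converges. Since $G(\tilde\theta_t,v_t)\to g(z)$ and $\sum_t\gamma_t=\infty$, it follows that $g(z)=0$. $\square$

The next lemma is immediate when $\hat a$ is continuously differentiable, for then $G(x,v)=g(x)+O(v)$. The proof is needed only because the model assumes less smoothness.

**Lemma 3** (Outward drift). *Let $z$ be an unstable zero, and let $s(x)=1$ for $x\ge z$ and $s(x)=-1$ for $x<z$. There is a $K$ such that $s(x)G(x,v)\ge-Kv$ for all $(x,v)$ near $(z,0)$ with $v\ge0$.*

**Proof.** Let $a_0=a^*(z)$, so that $F(a_0,z,0)=0$ and $h(a_0)=z$. Let $\rho=F_x(a_0,z,0)$. The difference quotients of $-\tilde Q_a(\cdot,b)$ at $a_0$ are positive and tend to $-\tilde Q_{aa}(a_0,b)>0$. By Fatou's lemma, $\liminf_{a\to a_0}|F(a,z,0)|/|a-a_0|>0$. As $h$ is Lipschitz, there is a $C$ with $|h(a)-z|\le C|F(a,z,0)|$ for $a$ near $a_0$.

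Apply this to $a=a^*(x)$, for which $F(a,x,0)=0$. Since $x-z$ and $g(x)$ have the same sign, the mean value theorem gives, as $x\to z$,

$$
|x-z|+|g(x)|=|h(a^*(x))-z|\le C\big(|\rho|+o(1)\big)|x-z|.
$$

Hence $\rho\ne0$ and $g(x)=O(|x-z|)$.

Now take $a=\hat a(x,v)$ with $(x,v)$ near $(z,0)$. Then $F(a,x,0)=F(a,x,0)-F(a,x,v)=O(v)$, while $F_x$ is bounded away from zero near $(a_0,z,0)$. So $F(a,y,0)=0$ for some $y=x+O(v)$. This means that $a=a^*(y)$, and therefore

$$
G(x,v)=g(y)+y-x=g(y)+O(v).
$$

If $s(y)=s(x)$, then $s(x)g(y)\ge0$. Otherwise $|y-z|\le|y-x|$, so $g(y)=O(v)$. In both cases the claim follows. $\square$

**Lemma 4** (Tails of the noise). *Let each $s_t\in\{-1,1\}$ be determined by $b_1,\dots,b_t$, and let*

$$
Z_n=\Gamma_n^{-1}\sum_{t\ge n}\gamma_ts_t\xi_{t+1}.
$$

*There is a $\delta>0$ such that, almost surely, $Z_n>\delta$ for infinitely many $n$.*

**Proof.** For $|u|\le2$, Taylor's theorem places $e^{u\xi}-1-u\xi$ between $\frac12u^2\xi^2e^{-2|\xi|}$ and $\frac12u^2\xi^2e^{2|\xi|}$. By (3), $(|\epsilon_{t+1}|-2\Delta)^+\le|\xi_{t+1}|\le|\epsilon_{t+1}|+2\Delta$. Since $\epsilon_{t+1}$ is normal and independent of the past, there are constants $0<c\le C<\infty$ such that

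$$
1+cu^2\le\mathbb E_t\big[e^{u\xi_{t+1}}\big]\le1+Cu^2\qquad\text{for all }t\text{ and }|u|\le2.
$$

The weights $w_t=\gamma_t/\Gamma_n$ satisfy $\sum_{t\ge n}w_t^2=1$. Conditioning successively, with $u=w_ts_t$ and with $u=2w_ts_t$, gives

$$
\mathbb E_n\big[e^{Z_n}\big]\ge\prod_{t\ge n}(1+cw_t^2)\ge1+c,\qquad
\mathbb E_n\big[e^{2Z_n}\big]\le\prod_{t\ge n}(1+4Cw_t^2)\le e^{4C}.
$$

(One first does this for finite sums. The second bound passes to the limit by Fatou's lemma, and provides the uniform integrability needed for the first.) Let $\delta=\log(1+c/2)$. By the Cauchy–Schwarz inequality,

$$
1+c\le\mathbb E_n\big[e^{Z_n}\big]\le1+\frac c2+e^{2C}\,\mathbb P_n(Z_n>\delta)^{1/2}.
$$

Thus $\mathbb P_n(Z_n>\delta)\ge\pi$ for all $n$, where $\pi=c^2e^{-4C}/4>0$.

The event $B_m=\{Z_n\le\delta\text{ for all }n\ge m\}$ therefore satisfies $\mathbb P_n(B_m)\le1-\pi$ for all $n\ge m$. By Lévy's law, $\mathbb P(B_m)=0$ for every $m$. $\square$

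**Proof of Theorem 1.** The zeros of $g$ are isolated, hence countable. By Lemma 2, it suffices to show that $\mathbb P(\tilde\theta_t\to z)=0$ for each unstable zero $z$. Let $s_t=s(\tilde\theta_t)$, with $s$ and $K$ as in Lemma 3. Let $\kappa=2\sigma^2K$, and note that $v_t\le2\sigma^2\gamma_t$ for $t\ge1$. On the event $\{\tilde\theta_t\to z\}$, equation (2) and Lemma 3 give, for all large $t$,

$$
|\tilde\theta_{t+1}-z|\ \ge\ s_t(\tilde\theta_{t+1}-z)\ \ge\ |\tilde\theta_t-z|+\gamma_ts_t\xi_{t+1}-\kappa\gamma_t^2,
$$

which is (4). Summing over $t\ge n$ yields, for all large $n$,

$$
0\ \ge\ |\tilde\theta_n-z|+\Gamma_nZ_n-\kappa\Gamma_n^2.
$$

Hence $Z_n\le\kappa\Gamma_n$ for all large $n$, and $\Gamma_n\to0$. By Lemma 4, this has probability zero. $\square$

### A.2 Proof of Theorem 2

Signals now need not have exponential moments, and the error in (5) can be as large as the noise. The following variant of Lemma 4 handles both issues.

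**Lemma 5.** *Let $D_t$ be determined by $b_1,\dots,b_{t+1}$, with $\mathbb E_t[D_t]=0$, $\mathbb E_t[D_t^2]\le V$, and $\mathbb E_t|D_t|\ge c$ for constants $V,c>0$. Let $Z_n=\Gamma_n^{-1}\sum_{t\ge n}\gamma_tD_t$. For every $K>0$, almost surely $Z_n>K$ for infinitely many $n$.*

**Proof.** Let $R_t=\frac12(\operatorname{sgn}D_t-\mathbb E_t[\operatorname{sgn}D_t])$. Then $|R_t|\le1$, $\mathbb E_t[R_t]=0$, and $\mathbb E_t[D_tR_t]\ge c/2$. Put $\lambda=2(K+1)/c$, and take $n$ so large that the weights $w_t=\gamma_t/\Gamma_n$ satisfy $\lambda w_t\le1$ for all $t\ge n$. The products

$$
L_N=\prod_{t=n}^{N-1}(1+\lambda w_tR_t),\qquad N\ge n,
$$

form a nonnegative martingale with $L_n=1$. Since $(1+u)^4\le1+4u+11u^2$ for $|u|\le1$, we have $\mathbb E_n[L_N^4]\le e^{11\lambda^2}$. So $L_N$ converges in $L^4$ to some $L\ge0$ with $\mathbb E_n[L]=1$ and $\mathbb E_n[L^4]\le e^{11\lambda^2}$. By the orthogonality of martingale increments, $\mathbb E_n[Z_n^2]\le V$ and

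$$
\mathbb E_n[Z_nL]=\sum_{t\ge n}\lambda w_t^2\,\mathbb E_n[L_tD_tR_t]\ge\frac{\lambda c}{2}=K+1.
$$

On the other hand, $Z_nL\le KL+|Z_n|L\mathbf 1_{\{Z_n>K\}}$. Hölder's inequality with exponents $2,4,4$ then gives

$$
1\le V^{1/2}e^{11\lambda^2/4}\,\mathbb P_n(Z_n>K)^{1/4}.
$$

This bounds $\mathbb P_n(Z_n>K)$ away from zero uniformly over large $n$. Lévy's law completes the proof as in Lemma 4. $\square$

**Proof of Theorem 2.** Let $\mu=\mathbb E[b_1]$ and $\xi_{t+1}=\tilde b_{t+1}-\mathbb E_t[\tilde b_{t+1}]$. Equation (2) holds with $g_{t+1}(\tilde\theta_t)$ in place of $G(\tilde\theta_t,v_t)$, and (3) holds with $\epsilon_{t+1}=b_{t+1}-\mu$. Each $g_t$ is continuous by dominated convergence, so $g$ is continuous by (5). The proof of Lemma 2 now applies unchanged and gives the first claim.

Next suppose that $k\ge1/2$ and that (6) holds. Let $z$ be unstable and define $s_t$ as before. By (5), on the event $\{\tilde\theta_t\to z\}$, inequality (4) holds for large $t$ with $d\gamma_tt^{-1/2}$ in place of $\kappa\gamma_t^2$. Summing it gives, with $D_t=s_t\xi_{t+1}$,

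$$
Z_n\le d\,\Gamma_n^{-1}\sum_{t\ge n}\gamma_tt^{-1/2}\qquad\text{for all large }n.
$$

The right side tends to $2d$. By (3) and (6), Lemma 5 applies, and with $K=2d+1$ it shows that the event has probability zero. As there are countably many zeros, the limit is almost surely stable.

Finally, the expectation in (6) is at least $\mathbb E[(|b_1-\mu|-2\Delta)^+]$, which is positive when the support is unbounded. $\square$
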